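\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\gX}{\mathcal{X}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\LH}{\mathcal{L}^{\mathrm{H}}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\pdata}{p_{\mathrm{data}}}
\newcommand{\pref}{p_{\mathrm{ref}}}
\newcommand{\eps}{\epsilon}
\newcommand{\escore}{\epsilon_{\mathrm{score}}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{Score-Based Discrete Diffusion with Arbitrary Rate Matrices:\\ A Square-Root Entropy Law for the Number of Noise Levels}
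\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete-time diffusion sampler knows the score only at finitely many predefined noise levels. We study how many levels it needs when the forward process is a general Continuous Time Markov Chain (CTMC). For every reversible forward process with stationary distribution $\pi$ and every data distribution, we prove that $\tilde O(\sqrt{\log(1/\pi_{\min})})$ levels suffice. The jump rates, the mixing time and the target accuracy enter only through logarithms. No product structure, curvature, or regularity of the score is assumed, and the score error is amplified only by a universal constant. Without reversibility, the square root of the number of forward jumps takes the place of the square root of the entropy. Both bounds are optimal up to logarithmic factors in the worst case, and the entropy bound can fail exponentially for irreversible noise. The proofs rest on two properties of the discrete score. First, using the score of time $\lambda t$ at each time $t$ costs at most $(1-1/\lambda)^2\KL(\pdata\Vert\pi)$ in total score entropy. Second, at typical states the score is holomorphic in $\log t$ on a disc of radius about $1/\sqrt{\log(1/\pi_{\min})}$.
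\end{abstract}

\section{Introduction}
Discrete diffusion models corrupt data with a Markov chain and generate samples by reversing it \citep{austin2021,campbell2022,lou2024}. The designer is free to choose the chain. Uniform resampling and masking are common for text. Pixel values call for nearest-neighbor moves, rankings for transpositions, and constrained objects such as graphs with given degrees for local moves that respect the constraint. Chains of the latter kinds mix slowly and often have no product structure.

The reverse process is driven by the discrete score, which is a different function at every noise level. \citet{zhang2025} studied a sampler that is given score estimators at $K$ predefined levels. It holds the time argument fixed between levels and simulates the resulting chain exactly. Its discretization error therefore isolates one question: \emph{how fast does the score move in time, and hence at how many noise levels must it be learned?} For uniform noise on $[S]^d$ they stated a bound of order $\sqrt d$, with polynomial dependence on $S$, the accuracy, and the early stopping time. They asked for a better treatment of the discretization error, for accelerated algorithms, and for tight bounds with general rate matrices.

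For a general chain there is no formula for the transition kernel, and existing analyses pay polynomially in the number of jumps that the chain needs to mix. We show that for reversible chains this number is almost irrelevant. The score moves only as fast as the chain dissipates entropy, and there is at most $\log(1/\pi_{\min})$ to dissipate. We make three contributions.

\begin{enumerate}[leftmargin=*]
\item We give a sampler that reaches total variation (TV) error $O(\eps+\sqrt{\escore})$ from $O(L^{5/2}\sqrt{\sH+L})$ predefined levels. Here $L=\log(\Lambda T/\eps)$, where $\Lambda$ bounds the jump rate and $T$ is the time horizon. One has $\sH\le\log(1/\pi_{\min})$ for every reversible chain and $\sH\le\Lambda T$ for every chain. For the piecewise-constant sampler we obtain a Kullback-Leibler (KL) bound of order $\KL(\pdata\Vert\pi)L^2/K^2$ for reversible chains, without early stopping.

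\item We prove a score movement bound and a score analyticity bound that hold for all data distributions and all rate matrices. They replace the pointwise movement bound of \citet{zhang2025}, whose consequence without early stopping we show to be false.

\item We show that every coordinatewise forward process on $[S]^d$ requires $\tilde\Omega(\sqrt d)$ levels for any sampler of polynomial cost. We also exhibit an irreversible chain with uniform stationary distribution that requires a number of levels exponential in $\log(1/\pi_{\min})$.
\end{enumerate}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. The symbols $C$, $c$, $\lesssim$ and $O(\cdot)$ involve only universal constants, and $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ also hide powers of $\log(\Lambda T/\eps)$, $\log d$ and $\log S$. For $a,b\ge0$, let $D_I(a\Vert b)=a\log(a/b)-a+b$. For a function $g$ of the state, $\nabla g(x,y)=g(y)-g(x)$. A sum over $x\ne y$ is over ordered pairs and a sum over $\{x,y\}$ is over unordered pairs.

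\section{Related Work}
\begin{table}[t]
\caption{Number of noise levels for TV error $\eps$, given accurate scores. DTC is the dual total correlation of the data. Rows two to four also bound the number of network calls, which is a stronger kind of guarantee. The other rows count levels only.}
\label{table}
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Forward process & Target & Noise levels & Reference\\
\midrule
uniform on $[S]^d$ & $q_\delta$ & $\tilde O(\sqrt d/\eps)\,\mathrm{poly}(S/\delta)$ & \citet{zhang2025}\\
uniform on $[S]^d$ & arbitrary & $\tilde O(d/\eps^2)$ & \citet{dmitriev2026a}\\
uniform, remasking & $q_\delta$ & $\tilde O(\mathrm{DTC}/\eps^2)$ & \citet{dmitriev2026b}\\
uniform & random empirical measure & $\tilde O(\sqrt d/\eps^2)$ & \citet{chenwang2026}\\
\midrule
any reversible chain & arbitrary & $\tilde O(\sqrt{\log(1/\pi_{\min})})$ & Corollary~\ref{cor}\\
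any chain & arbitrary & $\tilde O(\sqrt{\Lambda T})$ & Corollary~\ref{cor}\\
any coordinatewise chain & worst case & $\tilde\Omega(\sqrt d)$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\noindent\textbf{Convergence Analysis of Discrete Diffusion Models.}
\citet{chenying2024} simulate the reverse process on the hypercube exactly, using the score at a continuum of times. \citet{campbell2022} and \citet{ren2025a} analyze $\tau$-leaping for broad classes of rate matrices under boundedness or continuity assumptions on the score, with bounds polynomial in the rates and the horizon. Higher-order solvers and Gibbs correctors improve the dependence on accuracy \citep{ren2025b,liang2026}. The results in Table~\ref{table} avoid regularity assumptions by using the explicit form of particular coordinatewise processes. For Gaussian noise, high-accuracy samplers were given by \citet{chen2026high} and by \citet{gatmiry2026}, who also use polynomial approximation in time. \citet{xun2026} proved that Gaussian diffusion needs $\tilde\Omega(\sqrt d)$ distinct levels, and \citet{chenwang2026} proved a query lower bound of this order for uniform noise. Part (a) of our Theorem~\ref{thm:lower} adapts the random-code argument of Xun and Price. We know of no earlier sampling guarantee for general reversible chains in which the number of levels is polylogarithmic in the mixing time.

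\noindent\textbf{Time Regularity of Markov Semigroups.}
Thermodynamic and kinetic uncertainty relations bound the speed of a Markov process by its entropy production or its number of jumps, often through a rescaling of time \citep{gingrich2016,diterlizzi2019,liu2020}. In particular, the Fisher information of the marginal law with respect to time is monotone \citep{ito2020} and is bounded by entropy production \citep{nishiyama2025}. Theorem~\ref{thm:move} is an inequality of this family for the score, at a finite displacement in time. Its two-point ingredient, Lemma~\ref{lem:two}, is a dual form of the parabolic bound of \citet{gingrich2016}. The square root in Theorem~\ref{thm:analytic} is suggested by the angle of analyticity of symmetric semigroups on $L^p$, which is of order $\sqrt{p-1}$ as $p\to1$ \citep{liskevich1995}. That result bounds the density at complex times from above, whereas a score also needs its denominator to stay away from zero. To control ratios we use the method of monotone functionals along complex-time flows \citep{carbonaro2017}, with a functional designed for this purpose.

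\section{Background on Score-Based Discrete Diffusion Models}
Let $\gX$ be a finite set and $Q$ a rate matrix on $\gX$. The forward process $(X_t)_{t\ge0}$ starts from $\pdata$ and has marginals $q_t=e^{tQ^\top}\pdata$. This formula also defines $q_t$ for complex $t$. A scalar noise schedule can be absorbed by a change of time. For real $t>0$, the support of $q_t$ is the set $\gX_+$ of states reachable from the support of $\pdata$. The discrete score is
\[
s_t(x)_y=\frac{q_t(y)}{q_t(x)},\qquad x\in\gX_+,\ y\ne x .
\]
We index the reverse process by forward time. It starts from $q_T$, runs as $t$ decreases, and jumps from $x$ to $y$ at rate $Q(y,x)s_t(x)_y$. The score entropy of a nonnegative estimator $\hat s$ at time $t$ is
\[
\gL_t(\hat s)=\E_{x\sim q_t}\sum_{y\ne x}Q(y,x)\,D_I(s_t(x)_y\Vert\hat s(x)_y).
\]
Suppose a sampler starts from $\pref$ and uses the rates $Q(y,x)\tilde s_t(x)_y$ down to time $0$. By Girsanov's theorem for jump processes and data processing (see, e.g., \citealp{lou2024,chenying2024,ren2025a}), its output law $\hat p$ satisfies
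\begin{equation}\label{eq:girsanov}
\KL(\pdata\Vert\hat p)\le\KL(q_T\Vert\pref)+\int_0^T\gL_t(\tilde s_t)\,\rmd t .
\end{equation}

\section{Problem Setting}
\noindent\textbf{Forward Process.}
Both $Q$ and $\pdata$ are arbitrary. Fix $\Lambda>0$ with $\Lambda\ge\max_x|Q(x,x)|$. We call $Q$ \emph{reversible} if it is irreducible and its stationary distribution satisfies $\pi(x)Q(x,y)=\pi(y)Q(y,x)$. With the flux $j_t(x,y)=q_t(x)Q(x,y)$, the expected number of jumps and the entropy production are
\[
J_T=\int_0^T\sum_{x\ne y}j_t(x,y)\,\rmd t\le\Lambda T,\qquad
\Sigma_T=\int_0^T\sum_{\{x,y\}}\big(j_t(x,y)-j_t(y,x)\big)\log\frac{j_t(x,y)}{j_t(y,x)}\,\rmd t .
\]
The second may be infinite. For reversible $Q$ its integrand is $-\frac{\rmd}{\rmd t}\KL(q_t\Vert\pi)$, so $\Sigma_T\le\KL(\pdata\Vert\pi)$. Our bounds use the two parameters
\[
\sD=\min\{\Sigma_T,4J_T\},\qquad
\sH=\begin{cases}\min\big\{\Lambda T,\ \log\sum_x\pdata(x)^2/\pi(x)\big\},&Q\text{ reversible},\\ \Lambda T,&\text{otherwise}.\end{cases}
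\]
For reversible $Q$ both are at most $\log(1/\pi_{\min})$, which equals $\log|\gX|$ when $Q$ is symmetric.

\noindent\textbf{Score Model.}
A network call at level $\tau$ and state $x$ returns the vector $\hat s_\tau(x)$. We measure its error by the Hellinger loss
\[
\LH_t(\hat s)=\E_{x\sim q_t}\sum_{y\ne x}Q(y,x)\Big(\sqrt{s_t(x)_y}-\sqrt{\hat s(x)_y}\Big)^2 .
\]
Since $(\sqrt a-\sqrt b)^2\le D_I(a\Vert b)$, we have $\LH_t\le\gL_t$.

\noindent\textbf{Algorithm.}
Fix $0<\delta<T$ and integers $K,n\ge1$. Divide $[\delta,T]$ into geometric windows:
\[
\eta=\frac1K\log\frac T\delta,\qquad t_k=\delta e^{k\eta},\qquad W_k=[t_{k-1},t_k],\qquad h_k=t_k-t_{k-1}.
\]
Each window contains $n$ noise levels. If $n=1$, the level is $\tau_{k,1}=t_k$. If $n\ge2$, the levels are the Chebyshev points in $\log t$:
\[
\tau_{k,i}=t_k\exp\Big(\frac\eta2\Big(\cos\frac{(2i-1)\pi}{2n}-1\Big)\Big),\qquad i\in[n].
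\]
Given values $v_{\tau_{k,i}}$, let $(\gI v)_t$ for $t\in W_k$ be the polynomial in $\log t$ of degree less than $n$ that interpolates them. The sampler starts from $\pref$ at time $T$ and runs down to time $\delta$ with the rates
\begin{equation}\label{eq:sampler}
Q(y,x)\,\tilde s_t(x)_y,\qquad \tilde s_t(x)_y=\Big(\gI\sqrt{\hat s(x)_y}\Big)_t^2 .
\end{equation}
It uses $Kn$ levels, and we denote its output law by $\hat p$. For $n=1$ it is the sampler of \citet{zhang2025} on a geometric grid. Appendix~\ref{app:alg} describes the simulation.

\section{Main Results}
We assume that each estimator is accurate only under the marginal of its own level, which is the distribution on which it is trained.

\begin{assumption}[Score estimation error]\label{ass}
$\displaystyle\sum_{k=1}^K\frac{h_k}{n}\sum_{i=1}^n\LH_{\tau_{k,i}}(\hat s_{\tau_{k,i}})\le\escore$.
\end{assumption}

For $n=1$ this is implied by the usual score entropy assumption at the grid points \citep{dmitriev2026a}. No bound on the size of the estimators is required.

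\begin{theorem}\label{thm:main}
Let $Q$ and $\pdata$ be arbitrary, and suppose Assumption~\ref{ass} holds. Let $m\ge8$ be an even integer with $\eta\le\big(1600\sqrt{m(\sH+m)}\big)^{-1}$. Then
\[
\TV(\pdata,\hat p)\le\TV(q_T,\pref)+\Lambda\delta+C\sqrt{\escore+\eps_{\mathrm{disc}}+(K+\Lambda T)e^{-m}},
\]
where $\eps_{\mathrm{disc}}=\eta^2\sD$ if $n=1$, and $\eps_{\mathrm{disc}}=9^{-n}\Lambda T$ if $n\ge2$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Under the square root, $\Lambda T$ is multiplied only by terms that are exponentially small in $m$ or $n$. This gives the following count.

\begin{corollary}\label{cor}
Let $\eps\in(0,1/2)$, and suppose $\Lambda T\ge2$ and $\TV(q_T,\pref)\le\eps$. Put $\delta=\eps/\Lambda$ and $L=\log(\Lambda T/\eps)$. There is a choice of $K$ and $n$ with
\[
Kn=O\big(L^{5/2}\sqrt{\sH+L}\big)
\]
for which Assumption~\ref{ass} implies $\TV(\pdata,\hat p)\lesssim\eps+\sqrt{\escore}$. With $n=1$, the same conclusion holds for some $K=O\big(L\sqrt{\sD}/\eps+L^{3/2}\sqrt{\sH+L}\big)$.
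\end{corollary}

Upper bounds on $\sH$ and $\sD$ can be used in their place, so the levels can be chosen without seeing the data. For uniform noise or masking on $d$ coordinates, $\Lambda=d$ and $T=\log(d/\eps)$ give $\sqrt d\,\mathrm{polylog}(d/\eps)$ levels, with no dependence on $S$. The nearest-neighbor walk on $[S]^d$ needs about $dS^2$ jumps to mix, and adjacent transpositions on permutations of $d$ items need about $d^3$. Both are symmetric, so $\tilde O(\sqrt d)$ levels suffice for them too. The same holds for every irreducible symmetric chain on a subset of $[S]^d$ that mixes in polynomially many jumps.

For piecewise-constant scores we also have a KL bound with explicit constants. It needs no early stopping and allows large steps. The levels are shifted by one random offset, drawn before training.

\begin{theorem}\label{thm:kl}
Let $Q$ and $\pdata$ be arbitrary, $\eta\le1/2$, and $\Lambda\delta\le1$. Let $U$ be uniform on $[0,1]$, and put $\tau_k=t_ke^{-U\eta}$ for $k\in[K]$, $\tau_0=\delta$, and $W_0=[0,\delta]$. Let $\hat p_U$ be the output law of the sampler that uses $s_{\tau_k}$ throughout $W_k$ and runs down to time $0$. Then
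\[
\E_U\KL(\pdata\Vert\hat p_U)\le\KL(q_T\Vert\pref)+4\Lambda\delta+\sD\,\frac{\log^2(T/\delta)}{K^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:kl}. It bounds the integral in \eqref{eq:girsanov}. Hence, if one time-independent estimator per window is trained on the score entropy of that window, the same bound holds without randomization, plus the excess loss over the best time-independent functions.

We next show that no sampler of polynomial cost can do much better, and that the entropy bound needs reversibility.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $N\ge2$ and $m\ge\log N$, and let $Q$ be either
\begin{enumerate}[label=(\alph*)]
\item any process on $[S]^N$, $S\ge2$, whose coordinates evolve independently with a common rate matrix, or
\item the irreversible chain of Appendix~\ref{app:lower}, which has $\Lambda=1$, uniform stationary distribution, mixing time $O(N^2)$, and at most $e^{5m}$ states.
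\end{enumerate}
Fix a nonempty set of at most $c\sqrt{N/m}$ positive levels, and a randomized algorithm that knows $Q$ and makes at most $e^m$ network calls at these levels. Then there are a data distribution and estimators with $\LH_\tau(\hat s_\tau)\le(\Lambda+\sqrt{\Lambda/\tau})e^{-m}$ at every level $\tau$, for which the algorithm has TV error at least $1/2$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Take $m$ to be a large multiple of $\log N$. By part (a) and Corollary~\ref{cor}, the optimal number of levels is $\tilde\Theta(\sqrt d)$ for every fixed token rate matrix with a unique stationary distribution. In particular, neither square root in Table~\ref{table} can be replaced by a smaller power. In part (b), $\tilde\Omega(\sqrt N)$ levels are necessary. A symmetric chain with the same size, rate and mixing time needs only $\mathrm{polylog}(N)$.

\noindent\textbf{Comparison with \citet{zhang2025}.}
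Their analysis concerns uniform noise and a uniform grid of step $h$. With early stopping, it has polynomial factors of $S/\delta$ in front of both the discretization error and the score error. Theorem~\ref{thm:main} removes these factors and covers all rate matrices. The change of grid is necessary. Their Theorem~2 states that for $S=2$, exact scores, and data with uniform marginals and score at most $3$, the KL error without early stopping is $O(de^{-T}+dh^2T)$. This does not hold.

\begin{proposition}\label{prop:counter}
For every $d\ge2$ there is such a data distribution on $[2]^d$ for which, with $h=d^{-3/4}$ and $T=h\lceil2\log d/h\rceil$, the KL error of their sampler is at least $1/8-o(1)$, although $de^{-T}+dh^2T\to0$.
\end{proposition}

The proof is in Appendix~\ref{app:counter}. The gap is in their score movement lemmas, which factorize the kernel from a later time to an earlier one over the coordinates. That factorization is valid for product data but not in general. Theorems~\ref{thm:main} and~\ref{thm:kl} confirm the $\sqrt d$ scaling that they proposed, by an argument that does not use those lemmas.

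\section{Overview of Key Proof Techniques}
\noindent\textbf{Score Movement Bound.}
We compare the score with a copy of itself whose clock runs at a different speed.

\begin{theorem}\label{thm:move}
For every $Q$, $\pdata$, $T$, and $\lambda\in(0,2]$,
\begin{equation}\label{eq:move}
\int_0^T\gL_t(s_{\lambda t})\,\rmd t\le\Big(1-\frac1\lambda\Big)^2\sD .
\end{equation}
With $\Sigma_T$ in place of $\sD$, this holds for all $\lambda>0$. Moreover,
\begin{equation}\label{eq:deriv}
\int_0^Tt^2\,\E_{x\sim q_t}\sum_{y\ne x}Q(y,x)\Big(\partial_t\sqrt{s_t(x)_y}\Big)^2\rmd t\le\frac{\sD}{2}.
\end{equation}
\end{theorem}

For reversible $Q$, the quantity $\Sigma_T$ is the total score entropy of the estimator $\pi(y)/\pi(x)$, which ignores the data. Thus a $1\%$ error in the noise level costs at most about $0.01\%$ of what it costs to learn nothing. The factor $(1-1/\lambda)^2$ is the one suggested by Brownian motion from a point, whose score is proportional to $1/t$. In the proof (Appendix~\ref{app:move}) we differentiate $\KL(q_t\Vert q_{\lambda t})$. Data processing decreases it at a rate proportional to $\gL_t(s_{\lambda t})$. The mismatch of the clocks can increase it only through the net probability current, which the entropy production controls.

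\noindent\textbf{Score Analyticity Bound.}
Theorem~\ref{thm:move} gives Theorem~\ref{thm:kl} by averaging over the offset. Deterministic levels, score errors and high accuracy need the following statement as well.

\begin{theorem}\label{thm:analytic}
Let $m\ge8$ be an even integer and $\rho=\big(400\sqrt{m(\sH+m)}\big)^{-1}$. For $\tau\in(0,T]$ define
\[
G_\tau=\Big\{x\in\gX_+:\ \Big|\frac{q_{\tau e^w}(x)}{q_\tau(x)}-1\Big|\le\frac12\ \text{ for all }w\in\mathbb C\text{ with }|w|\le\rho\Big\}.
\]
Then $q_\tau(G_\tau)\ge1-2e^{-m}$.
\end{theorem}

The $m$-th moment of $|q_{\lambda t}/q_t|$ under $q_t$ can grow with $t$. We show that it becomes nonincreasing once it is weighted by $(q_t/\pi)^\alpha$, provided that $|\lambda-1|\le\sqrt\alpha/(4m)$. The weight costs a factor $e^{\alpha\sH}$ at time $0$, so we can afford $\alpha\approx m/\sH$. This is the source of the square root. The proof is in Appendix~\ref{app:analytic}.

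\noindent\textbf{Localized Girsanov-Based Method.}
We compare the reverse process and the sampler through the Hellinger distance between their rates, and we stop when the reverse process leaves the sets $G_{t_k}$. The triangle inequality then separates score error from discretization error without any bound on the scores. On $G_{t_k}$ all marginals of the window $W_k$ are comparable, so accuracy at a level transfers to the whole window. Between two states of $G_{t_k}$ the square root of the score is holomorphic, so interpolation converges geometrically.

\section{Conclusion and Future Work}
For reversible noise, the number of levels at which the score must be learned is at most the square root of the entropy, up to logarithmic factors. This holds however slowly the chain mixes and whatever its geometry, and it fails without reversibility.

Our results count noise levels. The sampler still follows every jump and makes $\tilde O(\Lambda T)$ network calls. The logarithmic factors in Corollary~\ref{cor} are probably not optimal. The lower bound is proved for the Hellinger loss that our upper bound assumes, and we have not extended it to exact scores. It would also be useful to find classes of irreversible chains that still obey an entropy bound.

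\appendix

\section{Main Proofs}\label{secA}
The lemmas stated here are proved in Appendix~\ref{secB}. We use two standard facts. First, with the stochastic matrix $P=I+Q/\Lambda$,
\begin{equation}\label{eq:unif}
q_t=\sum_{l\ge0}e^{-\Lambda t}\frac{(\Lambda t)^l}{l!}(P^\top)^l\pdata\qquad(t\in\mathbb C).
\end{equation}
For real $t$, this realizes $X_t$ as the result of $\mathsf N_t\sim\mathrm{Poisson}(\Lambda t)$ steps of $P$. Second, \eqref{eq:unif} gives $q_t(x)\sim c_xt^{l_x}$ as $t\to0$ for each $x\in\gX_+$, where $c_x>0$ and $l_x=0$ exactly on the support of $\pdata$. Hence, for fixed $\lambda\in\mathbb C\setminus\{0\}$,
\begin{equation}\label{eq:small}
q_{\lambda t}(x)/q_t(x)\to\lambda^{l_x}\qquad(t\downarrow0).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:move}}\label{app:move}
Write $\phi(u)=e^u-1-u$.

\begin{lemma}\label{lem:two}
For $a,b>0$ and $u\in\mathbb R$, $\ (a-b)^2u^2\le(a-b)\log(a/b)\cdot\big(a\phi(u)+b\phi(-u)\big)$.
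\end{lemma}

\textit{Proof of Theorem~\ref{thm:move}.}
All sums are over $\gX_+$, since other states contribute nothing. For $t,\tau>0$ let $\xi=\log(q_t/q_\tau)$. Then $s_\tau(y)_x/s_t(y)_x=e^{\nabla\xi(x,y)}$. Since $D_I(a\Vert b)=a\phi(\log(b/a))$,
\begin{equation}\label{eq:loss}
\gL_t(s_\tau)=\sum_{x\ne y}j_t\,\phi(\nabla\xi).
\end{equation}
The forward equation says that $\sum_xg(x)\partial_tq_t(x)=\sum_{x\ne y}j_t\nabla g$ for every $g$. Therefore
\begin{equation}\label{eq:partials}
\partial_t\KL(q_t\Vert q_\tau)=\sum_{x\ne y}j_t\nabla\xi,\qquad
\partial_\tau\KL(q_t\Vert q_\tau)=-\sum_{x\ne y}j_\tau\nabla(e^\xi)=-\sum_{x\ne y}j_t(e^{\nabla\xi}-1).
\end{equation}
Now put $\tau=\lambda t$, $\beta=1-1/\lambda$, $F(t)=\KL(q_t\Vert q_{\lambda t})$, $\ell(t)=\gL_t(s_{\lambda t})$, and $A(t)=\sum_{x\ne y}j_t\nabla\xi$. By \eqref{eq:loss} and \eqref{eq:partials}, $F'=A-\lambda(\ell+A)$. Equivalently,
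\begin{equation}\label{eq:key}
\ell+\frac2\lambda F'=-2\beta A-\ell .
\end{equation}
We have $F\ge0$, and $F(0+)=0$ by \eqref{eq:small}. So any integrable upper bound on the right side of \eqref{eq:key} gives the same bound on $\int_0^T\ell$. We give two.

Suppose $\Sigma_T<\infty$, and let $\sigma(t)$ be its integrand. For each pair, $a=j_t(x,y)$ and $b=j_t(y,x)$ are then both zero or both positive. With $u=\nabla\xi(x,y)$, the pair contributes $(a-b)u$ to $A$, $(a-b)\log(a/b)$ to $\sigma$, and $a\phi(u)+b\phi(-u)$ to $\ell$. Lemma~\ref{lem:two} and the Cauchy-Schwarz inequality give $A^2\le\sigma\ell$. Hence $-2\beta A-\ell\le\beta^2\sigma$, and $\int_0^T\ell\le\beta^2\Sigma_T$.

Next, for $v\ge-1$ we have $\sup_u\{vu-\phi(u)\}=(1+v)\log(1+v)-v\le v^2$. If $\lambda\le2$ we may take $v=-2\beta$. This gives $-2\beta A-\ell\le4\beta^2\sum_{x\ne y}j_t$, and $\int_0^T\ell\le4\beta^2J_T$. This proves \eqref{eq:move}.

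Finally, as $\lambda\to1$, the ratio $\ell(t)/\beta^2$ converges to twice the integrand of \eqref{eq:deriv}. Fatou's lemma gives \eqref{eq:deriv}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:analytic}}\label{app:analytic}
\begin{lemma}[Weighted moment bound]\label{lem:moment}
Let $Q$ be reversible, $m\ge8$ an even integer, and $\alpha\in(0,1]$. If $\lambda\in\mathbb C$ and $|\lambda-1|\le\sqrt\alpha/(4m)$, then for all $t>0$,
\[
\E_{q_t}\Big[\Big|\frac{q_{\lambda t}}{q_t}\Big|^m\Big(\frac{q_t}{\pi}\Big)^\alpha\Big]\le\E_{\pdata}\Big[\Big(\frac{\pdata}{\pi}\Big)^\alpha\Big].
\]
\end{lemma}

\textit{Proof of Theorem~\ref{thm:analytic}.}
Let $z_x(w)=q_{\tau e^w}(x)/q_\tau(x)$, an entire function with $z_x(0)=1$. Put $\rho_0=50\rho=\big(8\sqrt{m(\sH+m)}\big)^{-1}$. We first find a set $A$ with
\begin{equation}\label{eq:mom}
q_\tau(A^c)\le e^{-m},\qquad \E_{x\sim q_\tau}\big[\mathbf 1_A(x)|z_x(w)|^m\big]\le e^{2m}\quad\text{for all }|w|\le\rho_0 .
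\end{equation}

Suppose $\sH=\Lambda T$, and take $A=\gX_+$. By \eqref{eq:unif}, $z_x(w)=\E[\exp(w\mathsf N_\tau-\Lambda\tau(e^w-1))\mid X_\tau=x]$. Jensen's inequality and $m|w|\le1$ give
\[
\E|z_x(w)|^m\le\exp\big(\Lambda\tau[\phi(m\re w)-m\re\phi(w)]\big)\le\exp(2\sH m^2\rho_0^2)\le e^m .
\]

Otherwise $Q$ is reversible and $e^{\sH}=\E_{\pdata}[\pdata/\pi]$. Take $\alpha=m/(\sH+m)$ and $A=\{q_\tau\ge e^{-m}\pi\}$, so that $q_\tau(A^c)\le e^{-m}$. We have $|e^w-1|\le2\rho_0=\sqrt\alpha/(4m)$, so Lemma~\ref{lem:moment} applies with $\lambda=e^w$. Its right side is at most $e^{\alpha\sH}\le e^m$ by Jensen's inequality, and $(q_\tau/\pi)^\alpha\ge e^{-m}$ on $A$. This proves \eqref{eq:mom}.

Let $M_x$ be the mean of $|z_x|$ over the circle $|w|=\rho_0$. By Jensen's inequality and \eqref{eq:mom}, $\E[\mathbf 1_A(x)M_x^m]\le e^{2m}$. Hence $q_\tau(M_x>e^3)\le2e^{-m}$. If $M_x\le e^3$, the $l$-th Taylor coefficient of $z_x$ has modulus at most $e^3\rho_0^{-l}$. For $|w|\le\rho_0/50$ this gives $|z_x(w)-1|\le e^3/49<1/2$. \hfill$\square$

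\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}
The first lemma is a version of a classical bound by the Hellinger process \citep[Chapter~V]{jacod2003}.

\begin{lemma}\label{lem:hell}
Let $G_1,\dots,G_K\subseteq\gX_+$, and let $\gamma$ be the probability that $X_t\notin G_k$ for some $k$ and some $t\in W_k$. Put
\[
\mathcal E=\sum_k\int_{W_k}\sum_{x\in G_k}q_t(x)\sum_{y\ne x}Q(y,x)\Big(\sqrt{s_t(x)_y}-\sqrt{\tilde s_t(x)_y}\Big)^2\rmd t .
\]
If the sampler \eqref{eq:sampler} starts from $q_T$, its path law is within TV distance $\gamma+5\sqrt{\mathcal E}$ of that of the reverse process on $[\delta,T]$.
\end{lemma}

\begin{lemma}[Interpolation]\label{lem:interp}
Let $\eta\le\rho/4\le1/10$.
\begin{enumerate}[label=(\roman*)]
\item For any real values $v$, $\ \int_{W_k}(\gI v)_t^2\,\rmd t\le\frac{2h_k}{n}\sum_iv_{\tau_{k,i}}^2$.
\item If $v_t=\Phi(\log(t/t_k))$ on $W_k$, with $\Phi$ holomorphic near the disc $|w|\le\rho$ and $|\Phi|\le M$ on it, then $|v_t-(\gI v)_t|\le\frac43\,3^{-n}M$ on $W_k$.
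\end{enumerate}
\end{lemma}

\textit{Proof of Theorem~\ref{thm:main}.}
Take $\rho$ from Theorem~\ref{thm:analytic}, so that $\eta\le\rho/4$, and let $G_k=G_{t_k}$. For every $t\in W_k$,
\begin{equation}\label{eq:compare}
\tfrac12q_{t_k}\le q_t\le\tfrac32q_{t_k}\ \text{ on }G_k,\qquad q_t(G_k^c)\le6e^{-m}.
\end{equation}
The first statement follows from the definition of $G_k$. For the second, note that $q_t\le2q_{t_k}$ on $G_t$, so $q_t(G_k^c)\le q_t(G_t^c)+2q_{t_k}(G_k^c)$.

If the forward path visits $G_k^c$ during $W_k$, then either it is there at time $t_k$ or it makes a jump from a state of $G_k^c$. Hence
\[
\gamma\le\sum_k\Big(q_{t_k}(G_k^c)+\Lambda\int_{W_k}q_t(G_k^c)\,\rmd t\Big)\le(2K+6\Lambda T)e^{-m}.
\]

To bound $\mathcal E$, define the seminorm
\[
\|v\|^2=\sum_k\int_{W_k}\sum_{x\in G_k}q_{t_k}(x)\sum_{y\ne x}Q(y,x)\,v_t(x)_y^2\,\rmd t .
\]
Since $\sqrt{\tilde s}=|\gI\sqrt{\hat s}|$ and $\sqrt s\ge0$, \eqref{eq:compare} gives
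\[
\mathcal E\le\tfrac32\big\|\sqrt s-\gI\sqrt{\hat s}\big\|^2\le3\big\|\gI(\sqrt s-\sqrt{\hat s})\big\|^2+3\big\|\sqrt s-\gI\sqrt s\big\|^2 .
\]
By Lemma~\ref{lem:interp}(i), \eqref{eq:compare} and Assumption~\ref{ass}, the first squared seminorm on the right is at most $4\escore$. We split the second according to whether $y\in G_k$.

\emph{Terms with $y\notin G_k$.} For every $t\in W_k$, \eqref{eq:compare} gives
\[
\sum_{x\in G_k}\sum_{y\notin G_k}q_{t_k}(x)Q(y,x)s_t(x)_y\le2\sum_{y\notin G_k}q_t(y)\sum_{x\ne y}Q(y,x)\le12\Lambda e^{-m}.
\]
We apply this directly to $\sqrt s$, and through Lemma~\ref{lem:interp}(i) to $\gI\sqrt s$. These terms contribute at most $72\Lambda Te^{-m}$.

\emph{Terms with $y\in G_k$, when $n=1$.} For $t\in W_k$ we have $(\sqrt{s_t}-\sqrt{s_{t_k}})^2\le h_k\int_{W_k}(\partial_r\sqrt{s_r})^2\rmd r$. For $r\in W_k$ we also have $h_k\le2\eta r$, and $q_{t_k}\le2q_r$ on $G_k$. By \eqref{eq:deriv}, these terms contribute at most $4\eta^2\sD$.

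\emph{Terms with $y\in G_k$, when $n\ge2$.} Let $z_x(w)=q_{t_ke^w}(x)/q_{t_k}(x)$. On the disc $|w|\le\rho$, both $z_x$ and $z_y$ are within $1/2$ of $1$. With principal square roots,
\[
\Phi(w)=\sqrt{s_{t_k}(x)_y}\,\sqrt{z_y(w)}\big/\sqrt{z_x(w)}
\]
is holomorphic near the disc, satisfies $|\Phi|^2\le3s_{t_k}(x)_y$ on it, and equals $\sqrt{s_{t_ke^w}(x)_y}$ for real $w$. By Lemma~\ref{lem:interp}(ii), these terms contribute at most $6\cdot9^{-n}\sum_kh_k\sum_{x\ne y}j_{t_k}(y,x)\le6\cdot9^{-n}\Lambda T$.

Altogether, $\mathcal E\lesssim\escore+\eps_{\mathrm{disc}}+\Lambda Te^{-m}$. We apply Lemma~\ref{lem:hell} and use $\gamma\le\sqrt\gamma$. Starting from $\pref$ adds $\TV(q_T,\pref)$, and $\TV(\pdata,q_\delta)\le\sP(\mathsf N_\delta>0)\le\Lambda\delta$. \hfill$\square$

\medskip
\textit{Proof of Corollary~\ref{cor}.}
Here $\eta=L/K$ and $L\ge1$. Let $m$ be the smallest even integer that is at least $\max\{8,4L\}$, and let $K_0=\lceil1600L\sqrt{m(\sH+m)}\rceil$. For the first claim take $K=K_0$ and $n=m$. For the second take $K=K_0+\lceil L\sqrt{\sD}/\eps\rceil$ and $n=1$. In both cases $\eps_{\mathrm{disc}}\le\eps^2$. Each of $\sH$, $\sD/4$, $\Lambda T$ and $1/\eps$ is at most $e^L$. So $K+\Lambda T\lesssim e^{2L}$, and $(K+\Lambda T)e^{-m}\lesssim\eps^2$. \hfill$\square$

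\subsection{Proof of Theorem~\ref{thm:kl}}\label{app:kl}
We bound the integral in \eqref{eq:girsanov}. For $k\ge1$ and $t\in W_k$, the variable $\log(\tau_k/t)$ is uniform on a subinterval of $[-\eta,\eta]$ of length $\eta$. Since the loss is nonnegative and $e^\eta\le2$, Theorem~\ref{thm:move} gives
\[
\E_U\sum_{k=1}^K\int_{W_k}\gL_t(s_{\tau_k})\,\rmd t\le\frac1\eta\int_{-\eta}^\eta\int_0^T\gL_t(s_{e^rt})\,\rmd t\,\rmd r\le\frac{\sD}{\eta}\int_{-\eta}^\eta(1-e^{-r})^2\rmd r\le\eta^2\sD .
\]
The last step uses $(1-e^{-r})^2+(e^r-1)^2\le3r^2$ for $0\le r\le1/2$.

For $t\in W_0$ let $\xi=\log(q_t/q_\delta)$. The chain stays put during $[t,\delta]$ with probability at least $e^{-\Lambda\delta}$, so $\xi\le\Lambda\delta\le1$. Thus $j_t(x,y)e^{\nabla\xi(x,y)}=j_\delta(x,y)e^{\xi(y)}\le e\,j_\delta(x,y)$. By \eqref{eq:loss} and \eqref{eq:partials},
\[
\int_0^\delta\gL_t(s_\delta)\,\rmd t=\KL(\pdata\Vert q_\delta)+\int_0^\delta\sum_{x\ne y}j_t(e^{\nabla\xi}-1)\,\rmd t\le(1+e)\Lambda\delta .
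\]
Adding the two bounds completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{lemma}\label{lem:est}
Let $\tau>0$, $\Gamma=\Lambda+\sqrt{\Lambda/\tau}$, and $\gamma\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item If $q_\tau(A^c)\le\gamma$, the estimator $\hat s(x)=\mathbf 1_A(x)s_\tau(x)$ has $\LH_\tau(\hat s)\le\Gamma\sqrt\gamma$.
\item Let $\nu_\tau$ be the forward marginal of another initial law $\nu$. There is an estimator depending only on $Q,\nu,\tau,\gamma$ that has $\LH_\tau(\hat s)\le15\Gamma\sqrt\gamma$ whenever $\TV(q_\tau,\nu_\tau)\le\gamma$.
\end{enumerate}
\end{lemma}

\textit{Proof of Theorem~\ref{thm:lower}.}
Let $\ell$ be the number of levels and $\Delta=N/(64\ell)$. Then $N\ge\Delta\ge\Delta^2/N\ge m/(64c)^2$. By taking $c$ small, we may assume that $N$, $m$ and $\Delta$ exceed any fixed constant, and that each bound of the form $C\exp(-\Omega(\Delta^2/N))$ below is at most $e^{-8m}$.

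We will construct a random data distribution and a fixed law $\nu$. Every fixed state will lie in the support of the data with probability at most $e^{-3m}$. Each level $\tau$ will have one of two nonrandom types:
\begin{itemize}[leftmargin=*]
\item \emph{hidden}: there is a random set $A_\tau$ with $\E\,q_\tau(A_\tau^c)\le e^{-8m}$ and $\sP(x\in A_\tau)\le e^{-3m}$ for each fixed $x$;
\item \emph{mixed}: $\E\,\TV(q_\tau,\nu_\tau)\le e^{-8m}$.
\end{itemize}
Given this, use Lemma~\ref{lem:est} with $\gamma=e^{-4m}$, taking part (i) at hidden levels and part (ii) at mixed levels. By Markov's inequality and $\ell\le N\le e^m$, all estimators have the stated accuracy with probability at least $1-e^{-3m}$.

Now run the algorithm with every answer at a hidden level replaced by zero. This run is independent of the data. It agrees with the real run unless one of its calls at a hidden level lands in $A_\tau$. So the real output lies in the support of the data with probability at most $(e^m+1)e^{-3m}\le1/8$. By Markov's inequality, the TV error is at least $1/2$ with probability at least $3/4$ over the data. Some realization therefore has both accurate estimators and TV error at least $1/2$. It remains to give the two constructions.

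\emph{(a)} Let $\nu$ be uniform on $\{1,2\}^N$, and let $\imath_\tau(a,x)=\log(e^{\tau Q}(a,x)/\nu_\tau(x))$ for $\nu_\tau(x)>0$. When $a\sim\nu$ and $x\sim e^{\tau Q}(a,\cdot)$, this is a sum of $N$ independent terms $\zeta$ with $e^\zeta\le2$ and $\E e^{-\zeta}\le1$. Let $I_\tau$ be its mean. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\sP(|\imath_\tau-I_\tau|\ge\Delta/2)\le2\exp(-\Omega(\Delta^2/N)),
\end{equation}
uniformly in $Q$ and $\tau$. Choose an integer $v\in[N/4,N/2]$ with $|v\log2-I_\tau|\ge\Delta$ at all levels. This is possible because the levels exclude at most $4\Delta\ell=N/16$ integers. Let $M=2^v$, and let the data be the empirical law of independent $a_1,\dots,a_M\sim\nu$. A fixed state is in its support with probability at most $2^{-N/2}\le e^{-3m}$.

If $I_\tau\ge\log M+\Delta$, let $A_\tau=\{x:\max_i\imath_\tau(a_i,x)\ge\log M+\Delta/2\}$. Then \eqref{eq:bern} bounds $\E\,q_\tau(A_\tau^c)$. Since $\E_{a\sim\nu}e^{\imath_\tau(a,x)}=1$, Markov's inequality gives $\sP(x\in A_\tau)\le e^{-\Delta/2}$. So $\tau$ is hidden.

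If $I_\tau\le\log M-\Delta$, split each term of $q_\tau(x)=\frac1M\sum_ie^{\tau Q}(a_i,x)$ according to whether $\imath_\tau(a_i,x)\le\log M-\Delta/2$. The part where this holds has variance at most $e^{-\Delta/2}\nu_\tau(x)^2$. The expected total mass of the other part is bounded by \eqref{eq:bern}. Since $\E q_\tau=\nu_\tau$, we get $\E\|q_\tau-\nu_\tau\|_1\le e^{-\Delta/4}+4\exp(-\Omega(\Delta^2/N))$. So $\tau$ is mixed.

\emph{(b)} Let $M=\lceil e^{3m}\rceil$ and $\gX=[M]\times[N]$, viewed as $M$ lanes of length $N$. At rate $1$, the chain moves from $(a,i)$ to $(a,i-1)$ if $i>1$, and from $(a,1)$ to $(a',N)$ with $a'$ uniform in $[M]$. The uniform law is stationary. The positions of two independent copies meet in expected time $O(N^2)$, after which the copies can be coupled to merge within $N$ jumps. This gives the mixing time.

Choose an integer $v\in[N/4,N/2]$ at distance at least $\Delta$ from all levels. Let the data be the point mass at $(a,v)$ with $a$ uniform, and let $\nu$ be the point mass at $(1,v)$. The chain stays in lane $a$ until its $v$-th jump, and from that jump on it does not depend on $a$. By Poisson tail bounds, a level $\tau\le v-\Delta$ is hidden, with $A_\tau$ equal to lane $a$, and a level $\tau\ge v+\Delta$ is mixed. \hfill$\square$

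\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
In their normalization each coordinate flips at rate $1/2$, and the sampler starts from the uniform law $\pi$. Let $\chi(x)=(-1)^{\sum_ix^i}$ and $\pdata=(1+\chi/2)\pi$. The marginals are uniform and the score is at most $3$. Since $q_t=(1+e^{-dt}\chi/2)\pi$, every score at the levels $h,2h,\dots,T$ is within $2e^{-dh}$ of $1$. The chain with all scores equal to $1$ preserves $\pi$, and it can be coupled to agree with the sampler except with probability $dTe^{-dh}=o(1)$. As $\TV(\pdata,\pi)=1/4$, Pinsker's inequality gives the claim. \hfill$\square$

\section{Omitted Proofs in Appendix~\ref{secA}}\label{secB}
\subsection{Proof of Lemma~\ref{lem:two}}
For $r\in[0,1]$ let $f=(1-r)a+rb$, $g=(1-r)a+rbe^{-u}$, and $\psi=\log(f/g)$. Then $\psi(0)=0$, $\psi(1)=u$, and $f(\psi')^2=f'\psi'-g'(e^\psi)'$. Since $f'$ and $g'$ are constant,
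\[
\int_0^1f'\psi'=(b-a)u,\qquad\int_0^1\frac{(f')^2}{f}=(a-b)\log\frac ab,\qquad\int_0^1f(\psi')^2=a\phi(u)+b\phi(-u).
\]
The claim is now the Cauchy-Schwarz inequality. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:moment}}
Let $f=q_t/\pi>0$ and $g=q_{\lambda t}/\pi$. By reversibility, $\partial_tf=Qf$ and $\partial_tg=\lambda Qg$. On the convex set $\mathbb C\times(0,\infty)$ define the smooth functions
\[
B(g,f)=|g|^mf^{1+\alpha-m},\qquad U=m|g|^{m-2}\bar gf^{1+\alpha-m},\qquad V=(1+\alpha-m)B/f .
\]
The left side of the lemma is $\sum_x\pi B$. By \eqref{eq:small}, it tends to the right side as $t\downarrow0$. It suffices to show that it is nonincreasing. Summation by parts, which uses reversibility again, gives
\[
\frac{\rmd}{\rmd t}\sum_x\pi B=\sum_x\pi\big[\re(\lambda U\,Qg)+V\,Qf\big]=-\sum_{\{x,y\}}\pi(x)Q(x,y)\big[\re(\lambda\nabla U\nabla g)+\nabla V\nabla f\big].
\]
We show that each bracket in the last sum is nonnegative. Join $(g(x),f(x))$ to $(g(y),f(y))$ by a segment, parametrized linearly by $[0,1]$, and let primes denote derivatives along it. Since $g'=\nabla g$ and $f'=\nabla f$ are constant, the bracket equals
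\[
\int_0^1\big[\re(\lambda U'g')+V'f'\big].
\]
Where $g=0$ the integrand vanishes, because $m\ge8$. Elsewhere $U=mB/g$, and we put
\[
a=f'/f\in\mathbb R,\qquad\zeta=g'/g-a\in\mathbb C,\qquad b=\alpha a+m\re\zeta,\qquad E^2=b^2+\alpha a^2+m|\zeta|^2 .
\]
Then $B'/B=a+b$, so $U'=(b-\zeta)U$ and $V'=bV$. The integrand divided by $B$ is
\begin{equation}\label{eq:form}
m\re\big[\lambda(b-\zeta)(a+\zeta)\big]+(1+\alpha-m)ab .
\end{equation}
At $\lambda=1$, expanding and using $m\re\zeta=b-\alpha a$ shows that \eqref{eq:form} equals
\[
b^2+\alpha a^2-m\re(\zeta^2)=E^2-\frac2m(b-\alpha a)^2\ge\Big(1-\frac4m\Big)E^2\ge\frac{E^2}2 .
\]
Moreover, $|b-\zeta|^2\le2E^2$ and $|a+\zeta|^2\le2E^2/\alpha$. So replacing $1$ by $\lambda$ changes \eqref{eq:form} by at most $2m|\lambda-1|E^2/\sqrt\alpha\le E^2/2$. Hence \eqref{eq:form} is nonnegative. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:hell}}
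Use the reverse time $u=T-t\in[0,u_*]$, where $u_*=T-\delta$. Let $Y$ be the reverse process, and let $R_u$ and $\hat R_u$ be its rates and those of the sampler. Expectations are under the law of $Y$. The likelihood ratio of the sampler with respect to $Y$ is $Z_u^2$, where
\[
Z_u=\prod_{\text{jumps }r\le u}\sqrt{\frac{\hat R_r}{R_r}(Y_{r-},Y_r)}\ \exp\Big(-\frac12\int_0^u\sum_{y\ne Y_r}(\hat R_r-R_r)(Y_r,y)\,\rmd r\Big).
\]
The process $Z^2$ is a supermartingale starting from $1$, and the TV distance in question is $\E(1-Z_{u_*}^2)_+$. Compensating the jumps of $Z$ shows that
\[
Z_u+\frac12\int_0^uZ_r\sum_{y\ne Y_r}\Big(\sqrt{R_r}-\sqrt{\hat R_r}\Big)^2(Y_r,y)\,\rmd r
\]
is a martingale. It is integrable because the rates are bounded on $[\delta,T]$, as are the ratios $\hat R/R$ along possible jumps of $Y$.

Let $\theta$ be the first time that $Z\ge2$ or that $Y$ is outside the set $G_k$ of the current window, capped at $u_*$. Optional stopping gives $1-\E Z_\theta\le\mathcal E$ and $\E Z_\theta^2\le1$. Hence $\E(1-Z_\theta)^2\le2\mathcal E$, and $\sP(\theta<u_*)\le\gamma+\sP(Z_\theta\ge2)\le\gamma+2\mathcal E$. Therefore
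\[
\E(1-Z_{u_*}^2)_+\le\sP(\theta<u_*)+2\,\E|1-Z_\theta|\le\gamma+2\mathcal E+2\sqrt{2\mathcal E}.
\]
This is at most $\gamma+5\sqrt{\mathcal E}$ if $\mathcal E\le1$, and otherwise the lemma is trivial. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:interp}}
(i) The case $n=1$ is immediate. Otherwise write $t=t_ke^{\eta(u-1)/2}$ and $(\gI v)_t=p(u)$, where $u\in[-1,1]$ and $\deg p<n$. Gauss-Chebyshev quadrature is exact for $p^2$, so
\[
\int_{W_k}(\gI v)_t^2\,\rmd t\le\frac{\eta t_k}{2}\int_{-1}^1\frac{p(u)^2}{\sqrt{1-u^2}}\,\rmd u=\frac{\pi\eta t_k}{2n}\sum_iv_{\tau_{k,i}}^2 .
\]
The claim follows from $h_k=t_k(1-e^{-\eta})\ge0.9\,\eta t_k$.

(ii) The points $w=\log(t/t_k)$ and $w_i=\log(\tau_{k,i}/t_k)$ lie in $[-\eta,0]$. Hermite's formula gives
\[
v_t-(\gI v)_t=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\rho}\frac{\Phi(\zeta)}{\zeta-w}\prod_{i=1}^n\frac{w-w_i}{\zeta-w_i}\,\rmd\zeta .
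\]
Each factor of the product has modulus at most $\eta/(\rho-\eta)\le1/3$, and $\rho/|\zeta-w|\le4/3$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:est}}
Let $R(x)=\sum_{y\ne x}Q(y,x)s_\tau(x)_y$ be the total reverse rate. By \eqref{eq:unif},
\[
\E[\mathsf N_\tau\mathbf 1\{X_\tau=x\}]=\Lambda\tau\sum_yq_\tau(y)P(y,x)\ge\tau q_\tau(x)R(x).
\]
Jensen's inequality then gives $\E_{q_\tau}R^2\le\E\mathsf N_\tau^2/\tau^2\le\Gamma^2$, for any initial law.

(i) The loss is $\E_{q_\tau}[R\mathbf 1_{A^c}]\le\Gamma\sqrt\gamma$.

(ii) Let $\bar s$ and $\bar R$ be the score and the total reverse rate of $\nu_\tau$. Put $\hat s(x)=\bar s(x)$ if $\nu_\tau(x)>0$ and $\bar R(x)\le\Gamma/\sqrt\gamma$, and $\hat s(x)=0$ otherwise. The loss is
\[
\sum_{x\ne y}Q(y,x)\Big(\sqrt{q_\tau(y)}-\sqrt{q_\tau(x)\hat s(x)_y}\Big)^2 .
\]
Insert $\sqrt{\nu_\tau(y)}$ and $\sqrt{\nu_\tau(x)\hat s(x)_y}$ between the two terms, and use $\sum_x(\sqrt{q_\tau}-\sqrt{\nu_\tau})^2\le2\gamma$. The loss is at most
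\[
3\Big(2\gamma\Lambda+\E_{\nu_\tau}\big[\bar R\,\mathbf 1\{\bar R>\Gamma/\sqrt\gamma\}\big]+2\gamma\cdot\frac{\Gamma}{\sqrt\gamma}\Big).
\]
The middle term is at most $\Gamma\sqrt\gamma$, so the total is at most $15\Gamma\sqrt\gamma$. \hfill$\square$

\section{Practical Algorithm}\label{app:alg}
The chain \eqref{eq:sampler} can be simulated without a global bound on its rates. On entering a state $x$ or a window $W_k$, call the $n$ estimators of the current window at $x$. All rates out of $x$ are then explicit polynomials in $\log t$. Draw a standard exponential variable, and decrease $t$ until the integrated total rate reaches it or the window ends. In the first case, jump to a state $y$ chosen in proportion to its current rate.

Halt with an arbitrary output if the number of jumps exceeds $2\Lambda T+m$. For the true reverse process this has probability at most $\sP(\mathsf N_T>2\Lambda T+m)\le e^{-m}$. The proof of Theorem~\ref{thm:main} compares whole paths, so halting adds at most $e^{-m}$ to its bound. The sampler thus makes at most $n(K+2\Lambda T+m)$ network calls.

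\end{document}
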